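# Convergence of Sparsity Controlled Optimal Transport: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many-to-many matching gives each point of one set several partners in another. Liu et al. model it as regularized optimal transport with a cardinality budget on every row and column. Their main theorem states that every limit point of a penalty algorithm satisfies a first-order optimality condition. That assertion is false: there are $3\times3$ instances in which no feasible plan satisfies the condition. This paper gives a short proof of all the other assertions under their original hypotheses, and of a corrected optimality assertion. The correction has two components. The first restricts the competing plans to one support pattern. The second requires the product of the penalty parameter and the inner tolerance to vanish. Examples show that neither component can be dropped. The proof rests on one sign inequality and uses no Lagrange multipliers, normal cones, or constraint qualifications.

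## I. Introduction

Deciding which items of one collection belong with which items of another is a basic step in data mining. In tasks such as course allocation, an item needs several partners but can accept only a limited number. Optimal Transport (OT) models this directly, with the non-zero entries of a transport plan serving as the matches.

Liu, Bao, Yamada, Huang, Zheng, and Qian [1] build a method on this model, named SCOTM, and solve it by a penalty algorithm. Their main theorem [1, Theorem III.5] asserts that every inner loop terminates, that the iterates have a limit point, and that every limit point is feasible and first-order optimal.

**This theorem cannot be proved as stated, because its optimality assertion is false.** The condition in [1] compares a plan with all feasible plans, and even a global minimizer can violate it. There is also an independent difficulty. The inner loop stops when a step is short, but a large penalty makes steps short even far from a solution.

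We correct both points and prove the result by testing the last step of each inner loop against a feasible competitor. Up to a vanishing error, each penalty term has a favorable sign and can be discarded, so its size never has to be controlled. The paper makes three contributions:

1. We determine exactly when the condition of [1] can hold for square plans with uniform marginals, which refutes the stated theorem.
2. We give an elementary proof of termination, existence of limit points, and feasibility as stated in [1], and of stationarity in the sense of Lu and Zhang [2].
3. We characterize the tolerance schedules that guarantee a stationary limit point.

Section II reviews earlier arguments. Section III states the results, and Section IV shows their limits by two examples. The proofs of the theorems are in the appendix.

## II. Preliminary and Related Work

### A. Notation

Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The identity matrix is $I$, and $\Delta^d$ is the probability simplex in $\mathbb R^d$. The projection $P=\operatorname{proj}_\Omega(A)$ onto a closed convex set $\Omega$ satisfies the *projection inequality*: $\langle A-P,X-P\rangle\le0$ for all $X\in\Omega$.

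### B. Penalty Decomposition

The algorithm of [1] is a penalty decomposition method [2], [3]. The version of [1] available to us refers to an appendix that it does not contain. We therefore compare our proof with the two existing approaches to such methods that we know.

**Bounded multipliers.** Lu and Zhang [2, Sec. 4.1] form multipliers from the penalty terms. They prove them bounded by a contradiction argument under Robinson's constraint qualification, and then pass to the limit. This qualification fails for the splitting in [1], where the entries of the residual $T-U$ defined below always sum to zero.

**Asymptotic multipliers.** Kanzow and Lapucci [4, Theorems 3.3 and 3.4] allow unbounded multipliers. They obtain an asymptotic inclusion in limiting normal cones and convert it to stationarity under a regularity condition. For polyhedral constraints, regularity follows from the closedness of polyhedral cones; see, e.g., [5, Lemma 2.4]. Termination of the inner loop needs a separate subsequence argument [4, Sec. 4].

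Lemma A.1 below replaces both the multiplier construction and the regularity step. Unlike the stopping tests analyzed in [2] and [4], which use a gradient residual, the test treated here is the step-length test of [1].

We take from [2] the notion of stationarity, the feasibility estimate given by the safeguard, and the passage to a subsequence with a fixed support. The orthogonality used in Lemma A.1 also appears in [2, Sec. 4.1], for a fixed penalty parameter.

### C. Further Related Work

**Sparse OT.** The deformed $q$-entropy regularizer comes from [6]. Cardinality constraints on the columns of a plan were studied in [7].

**Gradient projection.** The Armijo rule along the projection arc is due to Bertsekas [8]. Lemma A.2 follows its classical analysis [9], [10], keeping track of the penalty parameter.

**Failures of penalty methods.** For other algorithms, [11, Sec. 3] shows that inexact inner solves can destroy convergence, and [12, Sec. 4.3] shows that unbounded penalties can produce limits that are not B-stationary. Section IV exhibits analogous behavior for SCOTM.

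## III. Methodology

We first recall the problem and examine the optimality condition of [1]. We then describe the algorithm and state its corrected guarantee.

### A. Problem Formulation

Fix marginals $a\in\Delta^m$ and $b\in\Delta^n$, costs $c_{ij}$, a weight $\gamma>0$, an exponent $q\in[0,1)$, and integer budgets $1\le\rho^{\rm s}\le n$ and $1\le\rho^{\rm t}\le m$. Define four subsets of $\mathbb R_+^{m\times n}$:

- $\Omega^1$: the row sums equal $a$;
- $\Omega^2$: the column sums equal $b$;
- $\Omega^3$: each row has at most $\rho^{\rm s}$ non-zero entries;
- $\Omega^4$: each column has at most $\rho^{\rm t}$ non-zero entries.

Let $\Pi=\Omega^1\cap\Omega^2$ and $\mathcal F=\Pi\cap\Omega^3\cap\Omega^4$. SCOTM minimizes over $\mathcal F$ the strictly convex function

$$G(T)=\sum_{i,j}c_{ij}T_{ij}+\frac{\gamma}{2-q}\sum_{i,j}\Big(\frac{T_{ij}^{2-q}-T_{ij}}{1-q}-T_{ij}\Big).$$

Its gradient has entries $c_{ij}+\gamma(T_{ij}^{1-q}-1)/(1-q)$. It is continuous on $\mathbb R_+^{m\times n}$, but not Lipschitz when $q>0$.

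The condition of [1, Definition III.4] requires

$$\langle\nabla G(\hat T),X-\hat T\rangle\ge0\quad\text{for all }X\in\mathcal F. \tag{1}$$

In the most common setting, this can hold only if the budgets make no difference to the solution.

**Theorem III.1.** *Let $m=n$, let $a$ and $b$ be uniform, and let $T^*$ be the minimizer of $G$ over $\Pi$. A plan $\hat T\in\mathcal F$ satisfies (1) if and only if $\hat T=T^*$.*

**Example III.2.** Take $m=n=3$, uniform marginals, $c=0$, $\rho^{\rm s}=\rho^{\rm t}=2$, and any $q$ and $\gamma$ as above. The non-emptiness conditions of [1, Theorem III.1] hold, and $I/3$ is a feasible starting point.

Being unique, $T^*$ is invariant under all row and column permutations. All its entries therefore equal $1/9$, so $T^*\notin\mathcal F$ and no point of $\mathcal F$ satisfies (1). But [1, Theorem III.5] asserts the existence of a limit point that lies in all four sets and satisfies (1). That theorem is thus false, whatever line search and tolerances are used.

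**Remark.** The synthetic experiment of [1] has $m=n=30$ and uniform marginals. For $q=0.9$, its Table I reports that the plan without budgets has $98.9\%$ non-zero entries, while the budgets allow at most $20\%$. By these figures, no feasible plan satisfies (1) in that experiment either.

### B. Optimization

A *state* is a tuple $(T,U,V,W)$ in which $T\in\Omega^1$ and $U,V,W$ are nearest points to $T$ in $\Omega^2,\Omega^3,\Omega^4$, respectively. Ties may be broken arbitrarily. Throughout, $Y$ runs over the three matrices $U,V,W$. The penalty function is

$$J_\sigma(T,U,V,W)=G(T)+\frac\sigma2\sum_Y\|T-Y\|^2 .$$

**Updating $T$.** Given a state and $\sigma$, put $f=J_\sigma(\cdot,U,V,W)$ and

$$D=\nabla f(T)=\nabla G(T)+\sigma\sum_Y(T-Y),\qquad T(\eta)=\operatorname{proj}_{\Omega^1}(T-\eta D).$$

The paper [1] prescribes an Armijo search without writing out the rule. We use its standard form for projected gradient steps [8]. Fix $\bar\eta>0$ and $\beta,\mu\in(0,1)$, and accept the first $\eta$ among $\bar\eta,\beta\bar\eta,\beta^2\bar\eta,\dots$ for which

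$$f(T(\eta))\le f(T)-\mu\langle D,T-T(\eta)\rangle. \tag{2}$$

The new plan is $T^+=T(\eta)$.

**Updating $U$, $V$, and $W$.** These are replaced by nearest points to $T^+$ in their respective sets. The two updates together form a *step*.

> **Algorithm 1** ([1]). The input is $T^{(0)}\in\mathcal F$, $\sigma_0>0$, $\theta>1$, and positive tolerances $\epsilon_k\to0$. Let $Z^{(0)}=(T^{(0)},T^{(0)},T^{(0)},T^{(0)})$. For $k=0,1,\dots$, with $\sigma=\sigma_k=\theta^k\sigma_0$:
>
> 1. *Safeguard.* Compute a trial $T^+$ from $Z^{(k)}$. If $f(T^+)\le G(T^{(0)})$, start the inner loop at $Z^{(k)}$. Otherwise start it at $Z^{(0)}$.
> 2. *Inner loop.* Take steps until one of them has $\|T^+-T\|\le\epsilon_k$. The resulting state is $Z^{(k+1)}=(T^{(k+1)},U^{(k+1)},V^{(k+1)},W^{(k+1)})$.

**Convergence analysis.** A *pattern* is a set of positions $\mathcal S=\mathcal R\cap\mathcal C$, where $\mathcal R$ has exactly $\rho^{\rm s}$ positions in each row and $\mathcal C$ has exactly $\rho^{\rm t}$ positions in each column. Let $\Pi_{\mathcal S}$ consist of the plans in $\Pi$ that vanish outside $\mathcal S$. These sets are convex, and their union is $\mathcal F$. The next definition is the condition of Lu and Zhang [2], written for two families of budgets.

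**Definition III.3.** A plan $\hat T$ is *stationary* if there is a pattern $\mathcal S$ such that $\hat T\in\Pi_{\mathcal S}$ and

$$\langle\nabla G(\hat T),X-\hat T\rangle\ge0\quad\text{for all }X\in\Pi_{\mathcal S}. \tag{3}$$

**Theorem III.4.** *The following hold for Algorithm 1.*

1. *Every line search and every inner loop terminates.*
2. *The sequence $\{Z^{(k)}\}$ has a limit point.*
3. *Every limit point has the form $(\hat T,\hat T,\hat T,\hat T)$ with $\hat T\in\mathcal F$.*
4. *If $T^{(k+1)}\to\hat T$ and $\sigma_k\epsilon_k\to0$ along the same subsequence, then $\hat T$ is stationary.*

*In particular, every limit point is stationary if $\sigma_k\epsilon_k\to0$, and at least one is stationary if $\inf_k\sigma_k\epsilon_k=0$.*

Assertions 1–3 are all of [1, Theorem III.5] except condition (1). The extra hypothesis in assertion 4 can always be met by replacing $\epsilon_k$ with $\epsilon_k/\sigma_k$. The only property of $G$ used in the proof is that it is continuously differentiable on $\Omega^1$.

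**Remark.** Unlike (1), stationarity holds at every local minimizer, since such a plan is also a local minimizer on any convex piece $\Pi_{\mathcal S}$ containing it. Conversely, a stationary $\hat T$ minimizes the convex function $G$ on its piece.

Suppose in addition that every zero entry of $\hat T$ lies in a row or column whose budget is exhausted, as the regularizer is meant to encourage. Then all nearby feasible plans have the same support as $\hat T$. So the inequality in (1) holds for all of them, and $\hat T$ is a local minimizer on $\mathcal F$. Finally, when $\rho^{\rm s}=n$ and $\rho^{\rm t}=m$, condition (3) is exactly (1).

## IV. Examples

Both examples use $m=n=3$, uniform marginals, $c=0$, $q=0$, and $T^{(0)}=I/3$. On $\Omega^1$ we then have $G(T)=\frac\gamma2\|T\|^2-\gamma$.

For $0\le t\le1/6$, let $M(t)\in\Pi$ have off-diagonal entries $t$ and diagonal entries $1/3-2t$. Thus $T^{(0)}=M(0)$, and $M(1/9)$ minimizes $G$ on $\Omega^1$.

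We use one symmetry observation. If $T=M(t)$ and $D$ is invariant under simultaneous permutations of rows and columns, then so is $T^+$, by uniqueness of the projection. Hence $T^+=M(t')$ for some $t'$.

### A. The Condition on the Tolerances Is Needed

**Setup.** Take any schedule with $\tau:=\inf_k\sigma_k\epsilon_k>0$. Let $\rho^{\rm s}=\rho^{\rm t}=3$ and

$$0<\gamma\le\min\{\tau,\ \sigma_0(\theta-1)/(2\theta)\}.$$

The problem is convex, and $M(1/9)$ is its only stationary plan.

**Results.** By induction, every state has $T=U=V=W=M(t)$ for some $t$. Write $d=\|T^+-T\|$. Since $G$ is $\gamma$-Lipschitz on $\Omega^1$, the inequality $f(T^+)\le f(T)$ gives $\frac32\sigma_kd^2\le\gamma d$. Thus $d\le2\gamma/(3\sigma_k)\le\epsilon_k$, and every inner loop consists of one step. A restart only returns to $T^{(0)}$, so

$$\|T^{(k)}-T^{(0)}\|\le\sum_{j\ge0}\frac{2\gamma}{3\sigma_j}\le\frac13<\frac{\sqrt2}3=\|M(1/9)-T^{(0)}\|.$$

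No limit point is stationary. Combined with Theorem III.4, this shows that *a schedule guarantees a stationary limit point on every instance if and only if $\inf_k\sigma_k\epsilon_k=0$.*

The default schedule of [1] is $\sigma_0=10$, $\theta=2$, and $\epsilon_k=10^{-4}\cdot0.99^k$. It has $\tau=10^{-3}$ and fails on this instance with $\gamma=10^{-3}$.

### B. Limit Points Need Not Be Local Minimizers

**Setup.** Let $\rho^{\rm s}=\rho^{\rm t}=2$ and $\sigma_0\ge3\gamma$, with arbitrary tolerances. At $T=M(t)$ with $t\le1/9$, break ties as follows, with indices modulo 3. In row $i$, $V$ keeps positions $(i,i)$ and $(i,i+1)$. In column $j$, $W$ keeps positions $(j,j)$ and $(j+1,j)$.

**Results.** At such a state, $U=T$, and $(T-V)+(T-W)$ equals $t$ off the diagonal and $0$ on it. Hence $T^+=M(t')$. Both $\|T^+-V\|^2$ and $\|T^+-W\|^2$ are at least $3t'^2$, so inequality (8) of the appendix gives

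$$3\sigma_kt'^2\le G(M(0))-G(M(1/9))=\gamma/9 .$$

Therefore $t'\le1/9$, which continues the induction. The same bound shows that $T^{(k)}\to I/3$.

Let $P$ be a cyclic permutation matrix. For every $0<s<1$, the plan $((1-s)I+sP)/3$ is feasible and has a smaller objective than $I/3$. So, under arbitrary tie-breaking, even the local version of (1) cannot replace stationarity in Theorem III.4.

## Conclusion

The optimality assertion in the main theorem of [1] is false, and its other assertions are true. The algorithm does reach stationarity on a support pattern when its tolerances are $o(1/\sigma_k)$, and this cannot be relaxed to $O(1/\sigma_k)$. The proof needs only the projection inequality, the Armijo test, and compactness.

## References

[1] W. Liu, H. Bao, M. Yamada, Z. Huang, N. Zheng, and H. Qian, "Many-to-many matching via sparsity controlled optimal transport," arXiv:2503.24204, 2025.

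[2] Z. Lu and Y. Zhang, "Sparse approximation via penalty decomposition methods," *SIAM J. Optim.*, vol. 23, 2013; arXiv:1205.2334.

[3] M. Lapucci, T. Levato, and M. Sciandrone, "Convergent inexact penalty decomposition methods for cardinality-constrained problems," *J. Optim. Theory Appl.*, vol. 188, 2021.

[4] C. Kanzow and M. Lapucci, "Inexact penalty decomposition methods for optimization problems with geometric constraints," *Comput. Optim. Appl.*, 2023; arXiv:2210.05379.

[5] A. Mousavi, M. Kimiaei, S. Babaie-Kafaki, and V. Kungurtsev, "A safeguarded quasi-Newton penalty decomposition method for minimization over sparse symmetric sets," arXiv:2601.12383, 2026.

[6] H. Bao and S. Sakaue, "Sparse regularized optimal transport with deformed $q$-entropy," *Entropy*, vol. 24, 2022.

[7] T. Liu, J. Puigcerver, and M. Blondel, "Sparsity-constrained optimal transport," in *ICLR*, 2023.

[8] D. P. Bertsekas, "On the Goldstein–Levitin–Polyak gradient projection method," *IEEE Trans. Automat. Control*, vol. 21, 1976.

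[9] E. M. Gafni and D. P. Bertsekas, "Two-metric projection methods for constrained optimization," *SIAM J. Control Optim.*, vol. 22, 1984.

[10] P. H. Calamai and J. J. Moré, "Projected gradient methods for linearly constrained problems," *Math. Program.*, vol. 39, 1987.

[11] H. Li, C. Fang, and Z. Lin, "Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization," arXiv:1711.10802, 2017.

[12] E. G. Birgin and J. M. Martínez, "Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity," arXiv:2611.08404, 2026.

[13] G. Birkhoff, "Tres observaciones sobre el álgebra lineal," *Univ. Nac. Tucumán Rev. Ser. A*, vol. 5, 1946.

## Appendix

### A. Proof of Theorem III.1

The set $\mathcal F$ contains $P/n$ for every permutation matrix $P$. By Birkhoff's theorem [13], every doubly stochastic matrix is a convex combination of permutation matrices. So the convex hull of $\mathcal F$ is $\Pi$.

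The inequality in (1) is affine in $X$, so it holds on $\mathcal F$ exactly when it holds on $\Pi$. Since $G$ is convex, the latter says that $\hat T$ minimizes $G$ on $\Pi$. ∎

### B. Proof of Theorem III.4

The set $\Omega^1$ is compact and convex. Its diameter is at most $\sqrt2$, because its elements are non-negative with total mass one.

Fix a state and $\sigma$, and put $u(\eta)=T-T(\eta)$ and $d(\eta)=\|u(\eta)\|$. The projection inequality reads

$$\langle D-u(\eta)/\eta,\;T(\eta)-X\rangle\le0\quad\text{for all }X\in\Omega^1. \tag{4}$$

Taking $X=T$ gives

$$\langle D,u(\eta)\rangle\ge d(\eta)^2/\eta,\qquad\text{and hence}\qquad d(\eta)\le\eta\|D\|. \tag{5}$$

Since $T\ge0$, the matrix $V$ keeps $\rho^{\rm s}$ largest entries in each row of $T$ and sets the others to zero. Let $\mathcal R$ be the set of kept positions, and define $\mathcal C$ from $W$ in the same way.

**Lemma A.1 (sign inequality).** *For every $\eta>0$ and $X\in\Pi_{\mathcal R\cap\mathcal C}$,*

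$$\langle\nabla G(T),T(\eta)-X\rangle\le\sqrt2\,\frac{d(\eta)}\eta+\frac34\,\sigma\,d(\eta)^2 .$$

*Proof.* For each $Y$ we have $\langle T-Y,Y-X\rangle\ge0$. For $Y=U$, this is the projection inequality for $\Omega^2$. For $Y=V$, the product is zero, because $T-V$ vanishes on $\mathcal R$ and $V-X$ vanishes off $\mathcal R$. The same holds for $W$ and $\mathcal C$.

Writing $T(\eta)-X=(T-Y)-u(\eta)+(Y-X)$, we get

$$\langle T-Y,T(\eta)-X\rangle\ge\|T-Y\|^2-\|T-Y\|\,d(\eta)\ge-\tfrac14d(\eta)^2 .$$

By (4), $\langle D,T(\eta)-X\rangle\le\sqrt2\,d(\eta)/\eta$. Substituting $D=\nabla G(T)+\sigma\sum_Y(T-Y)$ proves the claim. ∎

It remains to bound $d(\eta)/\eta$. Define

$$\omega(s)=\max\{\|\nabla G(X)-\nabla G(X')\|:X,X'\in\Omega^1,\ \|X-X'\|\le s\},\qquad \varphi_\sigma(s)=\frac{\omega(s)+\frac32\sigma s}{1-\mu}.$$

Both functions are non-decreasing in $s$ and, by uniform continuity, tend to zero with $s$.

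**Lemma A.2 (line search).** *The search accepts some $\eta$, and $d=d(\eta)$ satisfies*

$$d/\eta\le\max\{d/\bar\eta,\ \varphi_\sigma(d/\beta)/\beta\}.$$

*Proof.* For any $0<\eta\le\eta'$, write $u,d$ and $u',d'$ for the corresponding values. Add (4) for $\eta$ with $X=T(\eta')$ to (4) for $\eta'$ with $X=T(\eta)$. With the Cauchy–Schwarz inequality, this gives

$$0\ge\langle u/\eta-u'/\eta',\,u-u'\rangle\ge(d/\eta-d'/\eta')(d-d').$$

Hence

$$d\le d'\le(\eta'/\eta)\,d. \tag{6}$$

The mean value theorem for $G$ and expansion of the quadratic terms give

$$f(T(\eta))\le f(T)-\langle D,u\rangle+\omega(d)\,d+\tfrac32\sigma d^2 .$$

If $\eta$ fails the test (2), it follows that $\langle D,u\rangle<d\,\varphi_\sigma(d)$. In particular $d>0$, and (5) yields

$$0<d(\eta)/\eta<\varphi_\sigma(d(\eta))\quad\text{for every rejected }\eta. \tag{7}$$

If every trial were rejected, (5)–(7) would give $0<d(\bar\eta)/\bar\eta\le d(\eta)/\eta<\varphi_\sigma(\eta\|D\|)$ for arbitrarily small $\eta$. This is impossible, so some $\eta$ is accepted.

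If $\eta=\bar\eta$, the claimed bound is immediate. Otherwise $\eta'=\eta/\beta$ was rejected, and (6) and (7) give

$$\frac d\eta\le\frac{d'}{\beta\eta'}<\frac{\varphi_\sigma(d')}\beta\le\frac{\varphi_\sigma(d/\beta)}\beta .\qquad∎$$

**Assertion 1.** Each line search terminates by Lemma A.2. By (2) and (5), an update of $T$ of length $d$ lowers $J_{\sigma_k}$ by at least $\mu d^2/\bar\eta$. Updating $U,V,W$ does not raise it. Since $J_{\sigma_k}\ge\min_{\Omega^1}G$, only finitely many steps of the $k$th inner loop can have $d>\epsilon_k$.

**Assertions 2 and 3.** The first step of each inner loop has $f(T^+)\le G(T^{(0)})$. Indeed, it is either the trial step that passed the safeguard, or a descent step from $Z^{(0)}$, where $J_{\sigma_k}=G(T^{(0)})$. Later steps do not raise $J_{\sigma_k}$. So every step of the loop satisfies

$$\frac{\sigma_k}2\sum_Y\|T^+-Y\|^2\le G(T^{(0)})-\min_{\Omega^1}G . \tag{8}$$

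The updated $U,V,W$ are at least as close to $T^+$ as the old ones. As $\sigma_k\to\infty$, the differences between the four components of $Z^{(k)}$ therefore tend to zero.

Compactness of $\Omega^1$ now gives a limit point. At every limit point the four components coincide, and their common value lies in all four closed sets.

**Assertion 4.** For each $k$ in the subsequence, consider the last step of the $k$th inner loop. It leads from a state $(T,U,V,W)$ to $T^+=T^{(k+1)}$ and has length $d\le\epsilon_k$. There are finitely many choices of $\mathcal R$ and $\mathcal C$, so we may pass to a further subsequence on which both are constant.

We have $T^+\to\hat T$ and $d\to0$, so $T\to\hat T$. By (8), also $U,V,W\to\hat T$. Hence $\hat T\in\Pi_{\mathcal R\cap\mathcal C}$.

Since $d\to0$ and $\sigma_kd\to0$, we have $\varphi_{\sigma_k}(d/\beta)\to0$ and $\sigma_kd^2\to0$. Lemma A.2 then gives $d/\eta\to0$. Passing to the limit in Lemma A.1 yields $\langle\nabla G(\hat T),\hat T-X\rangle\le0$ for all $X\in\Pi_{\mathcal R\cap\mathcal C}$, which is (3).

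Finally, if the positive numbers $\sigma_k\epsilon_k$ have infimum zero, they tend to zero along a subsequence. By compactness, $T^{(k+1)}$ converges along a further subsequence, and assertion 4 applies. ∎
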